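# Recovering the latent activity distribution from GPS data: minimax rates in the simple movement model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the distribution of an individual's true location can be recovered from noisy GPS records. For Gaussian errors this appears to be a deconvolution problem with logarithmic rates. We show that the rate is polynomial in the simple movement model of Wu, Chen and Dobra. With $n$ days, an average of $m$ randomly timed records per day, and roads of smoothness $\beta\ge4$, we attain the Wasserstein error
$$n^{-1/2}+\min\{m^{-\beta/2},\,(nm^4)^{-\beta/(2\beta+9)}\}.$$
The roads, the anchor locations, the law of the daily schedule and the law of the errors are all unknown. A lower bound, valid for every non-adaptive choice of timestamps, shows that the exponents are optimal. In particular, the minimax rate for fixed $m$ is $n^{-\beta/(2\beta+9)}$. The polynomial rate is due to the abrupt start and end of each trip. It is lost if trips start and end smoothly.

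## 1 Introduction

GPS studies of human mobility ask where a person spends time: at which places, on which roads, and in what proportions. Wu, Chen and Dobra (2025) gave this question a statistical form. Each day has a random latent trajectory $S$, and the records are noisy values of $S$. The object of interest is the law $\mu$ of $S(U)$, where $U$ is a uniform time of day. They also proposed the *simple movement model* (SMM), in which a day consists of stays at anchor locations and constant-speed trips along roads.

Because estimating $\mu$ calls for deconvolution, they estimate instead the density of $S(U)+\epsilon$. This surrogate changes with the device, and it blurs together places that are closer than the noise level. The known deconvolution theory supports their choice: under Gaussian noise, even a smooth curve can be recovered from independent points only at a logarithmic rate.

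In this paper we estimate $\mu$ itself, together with the roads and anchors, and we identify the optimal rate. The error is polynomially small in the number of days. This holds at any fixed noise level and with as little as one record per day on average, when no single trajectory can be estimated and no trip can be reliably identified.

The reason is that the velocity jumps at each departure and arrival. The jumps cannot be located on any one day. However, products of records from the same day give unbiased estimates of the trajectory *in the time coordinate defined by the jumps*. Averaging over days then aligns the trips without estimating their times.

### 1.1 Related work

Density-based activity spaces were studied by Chen and Dobra (2020) and Wu et al. (2025). Wu et al. (2026) estimate latent time use on a *known* map, with an error bound that contains terms for misassigned records and sampling gaps. Ahmed et al. (2015) survey algorithms that construct maps from GPS traces.

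Logarithmic lower bounds for Gaussian deconvolution were proved by Fan (1991) for densities, by Dedecker and Michel (2013) for Wasserstein loss, and by Genovese et al. (2012) for manifolds. Our hard instances are oscillating curves, as in the last paper.

Trips along one road are randomly shifted and dilated copies of a template. For shifts alone, Bigot and Gadat (2010) obtain polynomial rates when the shift density is known and its Fourier coefficients decay polynomially. Bigot and Gendre (2013) let the number of points per curve grow. Bontemps and Gadat (2014) obtain logarithmic rates when the shift law is unknown.

Our construction borrows three ideas:

- Alignment by landmarks (Kneip and Gasser, 1992).
- Averaging invariant polynomials in place of aligning, as in multi-reference alignment (Bendory et al., 2018; Perry et al., 2019). The closest result in this line is that of Little et al. (2026), who recover a translated signal whose Fourier transform is non-vanishing and decays algebraically.
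- Removing noise through products of distinct records, as in sparse functional data (Yao et al., 2005). Cai and Yuan (2011) showed the advantage of random over common sampling times in that setting.

To our knowledge, no earlier result gives a polynomial rate for a mixture of unknown templates under an arbitrary law of shifts and dilations with a bounded sampling rate. The rates below also appear to be new for a single road.

### 1.2 Outline

Section 2 describes the model and Section 3 constructs the estimator. Section 4 states the upper and lower bounds, and Section 5 discusses their limits. Appendix A lists the assumptions and Appendix B contains all proofs.

## 2 Statistical framework

Fix $\beta\ge4$ and $M\ge10$, and put $d=1/M$. Unless stated otherwise, the positive constants $c,C$ depend only on $\beta$ and $M$.

### 2.1 Simple movement model

A *road* is a $C^\beta$ curve $\gamma:[0,1]\to\mathbb R^2$ with constant speed. We extend it to $\mathbb R$ by its end values, which are called *anchors*. Let $I=[-d/2,1+d/2]$, and let $\|\cdot\|$ be the norm of $L_2(I)$. A *network* $\Gamma=\{\gamma_r\}$ is a finite set of roads. Roads may cross, overlap or form loops.

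We write $\operatorname{dist}(\Gamma,\Gamma')$ for the Hausdorff distance between networks as subsets of $L_2(I)$. This distance also controls the anchors, because $I$ extends beyond $[0,1]$.

A *trajectory* is a continuous map $S:[0,1]\to\mathbb R^2$ that alternates between stays at anchors and trips, beginning and ending with a stay. During a *trip* $(\tau,\tau')$ on road $r$,
$$S(t)=\gamma_r\Big(\frac{t-\tau}{\tau'-\tau}\Big),\qquad \tau\le t\le\tau'.$$
A model $\theta$ consists of a network and a law $P_S$ on its trajectories. Let $G_r(A)$ be the expected number of trips on road $r$ with $(\tau,\tau')\in A$, and let $p_r$ be the total mass of $G_r$.

The class $\Theta$ consists of all models satisfying Assumptions 1 and 2. These bound the size of the network and exclude very short or very rare events. The joint law of the itinerary and its times is otherwise arbitrary.

### 2.2 GPS records

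The trajectories $S_1,\dots,S_n$ are IID from $P_S$. We observe the timestamps $t_{i,j}$ and the locations
$$X_{i,j}=S_i(t_{i,j})+\epsilon_{i,j},\qquad j=1,\dots,m_i.$$
The errors are centered and have bounded variance (Assumption 3). Their law is unknown and may vary with time and place.

Let $m\ge1$. A design has *budget* $m$ if the timestamps are independent of the trajectories and $\mathbb E e^{m_i/m}\le6$ for every $i$. This includes every fixed array with $m_i\le m$. It also includes the *Poisson design*, in which the timestamps of the $n$ days are independent Poisson processes of rate $m$.

### 2.3 Activity distribution

The target is
$$\mu_\theta(A)=\int_0^1P(S(t)\in A)\,dt .$$
It has atoms at the anchors and one-dimensional parts on the roads. We measure error by the Wasserstein distance $W_1(\mu,\nu)=\sup_f\int f\,d(\mu-\nu)$, where $f$ ranges over 1-Lipschitz functions.

## 3 Estimating the activity distribution

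For a function $f$ and a *window* $s<u$, write $f^{s,u}(x)=f(s+x(u-s))$ for $x\in I$. If $(s,u)$ is a trip on road $r$, then $S^{s,u}=\gamma_r$.

The second derivative $S''$ is a measure with atoms at the departure and arrival times. Hence
$$\iint (u-s)^2\,S^{s,u}\,S''(ds)\,S''(du)$$
contains a perfectly aligned copy of each road traveled. This expression is multilinear in $S$, so it has an unbiased estimator, at the price of four derivatives. The construction below isolates the aligned copy from the other terms.

### 3.1 Matching weights

Windows range over $D=\{(s,u):s\ge d/2,\ u\le1-d/2,\ u-s\ge d^2/2\}$. Given a trajectory $S$ and a road $\gamma_r$ of its network, let
$$\rho(s,u)=\min\{1,\ |s-\tau|+|u-\tau'| : (\tau,\tau')\text{ is a trip of $S$ on road }r\}.$$

**Lemma 1.** *There are a map $Lf=\int_I\phi f\in\mathbb R^\nu$, with $\phi$ smooth, matrix-valued and compactly supported inside $I$, and a polynomial $Q\ge0$ on $\mathbb R^\nu$, both depending only on $\beta$ and $M$, such that:*

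*(a) $|LS^{s,u}-L\gamma_r|\ge c\,\rho(s,u)$ on $D$;*

*(b) $Q(L\gamma)\ge c$ for every road, and $Q(LS^{s,u})=0$ whenever $[s,u]$ contains a whole stay.*

Fix a function $\kappa\ge0$ on $\mathbb R^\nu$ with $\kappa(0)=1$ whose Fourier transform is smooth and supported in the unit ball. Suppose we have a scale $h$ and a pilot network $\tilde\Gamma=\{\tilde\gamma_r\}$. Define
$$K_r(f)=Q(Lf)\,\kappa\Big(\frac{Lf-L\tilde\gamma_r}{h}\Big),\qquad \mathbf v_0=\tilde\gamma_r'(0),\qquad \mathbf v_1=-\tilde\gamma_r'(1).$$
The weight $K_r(S^{s,u})$ is concentrated on windows within about $h$ of a trip on road $r$. We use two measures on $D$:
$$w_r(ds,du)=(u-s)^2K_r(S^{s,u})\,\{\mathbf v_0\cdot S''(ds)\}\{\mathbf v_1\cdot S''(du)\},\qquad v_r(ds,du)=\frac{K_r(S^{s,u})}{h^2(u-s)^2}\,ds\,du .$$
The powers of $u-s$ make both measures invariant under affine changes of time.

### 3.2 Summaries of a model

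Let $1/b$ be an integer. Divide $I$ into its two outer intervals and $1/b$ equal cells of $[0,1]$. Consider the functions that are constant on each outer interval and polynomial of degree less than $\beta$ on each inner cell. Let $(e_\lambda)$ be a cellwise orthonormal basis of this space.

Choose smooth biorthogonal functions $\psi_\lambda$, each compactly supported inside its cell. On the inner cells, take them to be rescaled copies of one fixed system. The projection $\Pi f=\sum_\lambda e_\lambda\int\psi_\lambda f$ then satisfies $\|\Pi\|\le C$, and $\|\gamma-\Pi\gamma\|\le Cb^\beta$ for every road.

Let $\vartheta$ be smooth, supported in $(d/2,1-d/2)$, and equal to one on $[3d/4,1-3d/4]$. Put $\zeta_0(s,u)=\vartheta(s)\vartheta(u)\vartheta(u-s)$. Let $\mathcal Z$ be the Hilbert space of $W^{6,2}$ functions on $\{0\le s\le u\le1\}$ that vanish for $u-s\le d/2$. It embeds in $C^4$. Define
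$$\Phi_r=\mathbb E\!\int\zeta_0\,\Pi(S^{s,u}-\tilde\gamma_r)\,dw_r,\qquad \Psi_r=\mathbb E\!\int\zeta_0\,\Pi(S^{s,u}-\tilde\gamma_r)\,dv_r,\qquad T_r\zeta=\mathbb E\!\int\zeta\,dw_r .$$
The summaries $\Phi_r,\Psi_r\in L_2(I)$ describe the shape of road $r$. The functional $T_r\in\mathcal Z^*$ describes its timing. For a collection such as $\Phi=(\Phi_r)$, the norm is the maximum over $r$.

Finally, identify $\mathbb R^2$ with $\mathbb C$ and let $\mathsf M=(\mathbb E S(1)^j)_{j<4M}$. None of these summaries depends on the error law.

### 3.3 Unbiased statistics

Consider one day under the Poisson design. Assign its records independently to four equally likely groups, and put
$$Y_k=\frac4m\sum_{j\in\text{group }k}X_j\,\delta_{t_j},\qquad \mathcal E(\varphi)=\prod_{j\in\text{group }3}\Big\{1+\frac{4\mathrm i}{m}\,\varphi(t_j)\cdot X_j\Big\}.$$
Define $k$ and $\varphi_{\xi,s,u}$ by the identities
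$$Q(L\tilde\gamma_r+hx)\,\kappa(x)=\int k(\xi)e^{\mathrm i\xi\cdot x}d\xi,\qquad \xi\cdot Lf^{s,u}=\int\varphi_{\xi,s,u}\cdot f .$$
We estimate $K_r(S^{s,u})$ and $\Pi(S^{s,u}-\tilde\gamma_r)$ by
$$\hat K(s,u)=\int k(\xi)\,e^{-\mathrm i\xi\cdot L\tilde\gamma_r/h}\,\mathcal E(\varphi_{\xi,s,u}/h)\,d\xi,\qquad \hat U(s,u)=\sum_\lambda e_\lambda\!\int\psi_\lambda\Big(\frac{t-s}{u-s}\Big)\frac{Y_4(dt)}{u-s}-\Pi\tilde\gamma_r .$$
With $\mathcal J(H)=\iint\partial_s^2\partial_u^2H\,\{\mathbf v_0\cdot Y_1(ds)\}\{\mathbf v_1\cdot Y_2(du)\}$, set
$$\hat\Phi_r=\mathcal J\big((u-s)^2\zeta_0\hat K\hat U\big),\qquad \hat\Psi_r=\iint\frac{\zeta_0\hat K\hat U}{h^2(u-s)^2}\,ds\,du,\qquad \hat T_r\zeta=\mathcal J\big((u-s)^2\vartheta(s)\vartheta(u)\zeta\hat K\big).$$

The trajectory is constant on $[1-d,1]$. To estimate $\mathbb ES(1)^j$, split the records afresh into $j$ groups, form the corresponding measures $Y$ with factor $j/m$, and multiply the $j$ numbers $Y([1-d,1])/d$. This gives an unbiased statistic $\hat{\mathsf M}$ with $\mathbb E|\hat{\mathsf M}|^2\le C$.

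### 3.4 Minimum distance estimator

Let $\eta$ be a small constant, fixed in Lemma 6. The timing summary $T$ is always computed at scale $\eta$. For the shape summary $F$ we use three settings.

| Setting | $F$ | $h$ | $b$ |
|---|---|---|---|
| A | $\Phi$ | $\eta$ | $b\le\min(h,m^{-1/3})$ |
| B | $\Phi$ | $\eta^2/\sqrt m$ | $b\le h$ |
| C | $\Psi$ | $\eta^2/\sqrt m$ | $h/(2\eta)\le b\le h/\eta$ |

Average the statistics over a set of days. Among the models $\theta'\in\Theta$ whose network is within $h^2$ of the pilot, choose $\hat\theta$ to minimize
$$\|\hat F-F(\theta')\|+\|\hat T-T(\theta')\|+|\hat{\mathsf M}-\mathsf M(\theta')| \tag{1}$$
to within $1/n$. The summaries lie in a separable space, so this choice can be made measurably. Setting A refines the pilot, and setting B or C gives the final estimate.

## 4 Asymptotic theory

### 4.1 Upper bound

**Theorem 2.** *Under Assumptions 1–3 and the Poisson design, for all $n,m\ge1$ there is an estimator $\hat\theta\in\Theta$, with network $\hat\Gamma$, such that*
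$$\mathbb E\big[W_1(\mu_{\hat\theta},\mu_\theta)+\operatorname{dist}(\hat\Gamma,\Gamma)\big]\le C\Big[n^{-1/2}+\min\big\{m^{-\beta/2},\,(nm^4)^{-\beta/(2\beta+9)}\big\}\Big].$$
*The estimator depends only on the data, on $(\beta,M,m)$ and on independent randomization.*

The first term is the day-to-day variation. The term $m^{-\beta/2}$ is the cost of aligning each trip to its statistical precision $m^{-1/2}$. The last term is what can be reached below that precision by using the velocity jumps. Its exponent is that of an inverse problem of degree four, with two derivatives spent on the departure and two on the arrival.

### 4.2 Lower bound

Let $\mathcal R=\inf_{\hat\mu}\sup_{\theta\in\Theta}\mathbb EW_1(\hat\mu,\mu_\theta)$ be the minimax risk when the errors are known to be standard Gaussian.

**Theorem 3.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $n,m\ge1$ and every design with budget $m$,*
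$$\mathcal R\ge c_\varepsilon\Big[n^{-1/2}+\min\big\{m^{-\beta/2-\varepsilon},\,(nm^4)^{-\beta/(2\beta+9)}\big\}\Big].$$

For the Poisson design, the two theorems give three regimes.

| Number of days | Minimax rate | Agreement of the bounds |
|---|---|---|
| $n\le m^\beta$ | $n^{-1/2}$ | up to constants |
| $m^\beta\le n\le m^{\beta+1/2}$ | $m^{-\beta/2}$ | up to $m^\varepsilon$, for any $\varepsilon>0$ |
| $n\ge m^{\beta+1/2}$ | $(nm^4)^{-\beta/(2\beta+9)}$ | up to constants once $n\ge m^{\beta+1/2+\varepsilon}$ |

In particular, $\mathcal R\asymp n^{-\beta/(2\beta+9)}$ for every fixed $m$, and no design with the same budget has a better rate. In the middle regime, additional days give no polynomial improvement. In the last regime, doubling the sampling frequency is worth sixteen times as many days.

The second term of the lower bound is proved with a single road and a known schedule law. Thus, in the last regime, ignorance of the schedule and of the error law costs only a constant.

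### 4.3 The role of random timestamps and abrupt starts

Let $\iota:\mathbb R\to[0,1]$ be nondecreasing and $C^\infty$, with $\iota(0)=0$, $\iota(1)=1$ and $\iota(x)=x$ on $[1/4,3/4]$. The *smoothed SMM* is the model in which a trip follows $\gamma_r\{\iota((t-\tau)/(\tau'-\tau))\}$, with $\iota$ known.

**Proposition 4.** *(a) If the same $m$ timestamps are used every day, then $\mathcal R\ge cm^{-\beta}$ for all $n$.*

*(b) In the smoothed SMM, for every design with budget $m$ and every $\varepsilon>0$, the minimax risk is at least $c\,n^{-\varepsilon}$. Here $c>0$ depends on $(\varepsilon,m,\iota,\beta)$ but not on $n$.*

For fixed $m$, the even-spacing design therefore admits no uniformly consistent estimator, and smooth acceleration admits no polynomial rate. Wu et al. (2025) list the velocity jumps as a shortcoming of the SMM. Part (b) shows that these jumps carry the information used in Theorem 2.

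## 5 Discussion and future directions

We have shown that the latent activity distribution of the SMM can be estimated at a polynomial rate, without a map and without knowledge of the error law. Several questions remain.

**The middle regime.** There, and at the start of the last regime, our bounds differ by a factor $m^\varepsilon$. We have not determined the logarithmic factors. We have also not treated $\beta<4$.

**Timestamps.** If the timestamp intensity varies over the day but is known and at least $m$, thinning reduces the problem to Theorem 2. Unknown intensities and timestamps that depend on the trajectory are not covered.

**Computation.** The criterion (1) is not convex, and some constants come from compactness arguments. Our results describe what the data determine. A practical algorithm attaining the same rates is still needed.

# Supplementary material

## A Assumptions

The $C^\beta$ norm is the maximum of the supremum norms of the derivatives of order less than $\beta$ and the Hölder seminorm of the highest of these.

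**Assumption 1 (network).** There are between $1$ and $M$ roads. Each has $C^\beta$ norm at most $M$ and constant speed at least $d$. Distinct roads satisfy $\|\gamma_r-\gamma_q\|\ge d$, and distinct anchors are at least $d$ apart.

**Assumption 2 (schedule).** Every stay and every trip lasts at least $d$, and $p_r\ge d$ for every road.

**Assumption 3 (errors).** Given the trajectories and timestamps, the errors are independent. The conditional law of $\epsilon_{i,j}$ is a function of $(S_i,t_{i,j})$, with mean zero and second moment at most $M$.

No relation between the noise level and the separation $d$ is required. By Assumption 1, two networks at distance less than $d/2$ have a unique matching of their roads. We always label roads by this matching.

## B Proofs

We write $\partial^j$ for any partial derivative of order $j$ in the window variables. For a Hilbert-valued quantity, $O(\cdot)$ refers to its norm.

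### B.1 Proof of Lemma 1

The roads form a compact subset of $C^2$. A trajectory is specified by a network, one of finitely many itineraries and its transition times, and all constraints are closed. So the tuples $(\Gamma,S,r,s,u)$ form a compact set on which $\rho$ is continuous.

**Part (a).** For $\rho>0$ put $g=(S^{s,u}-\gamma_r)/\rho$. The derivative $S'$ is bounded and has variation at most $C$. If $\rho<1$, then $\gamma_r=S^{\tau,\tau'}$ for the nearest trip, and hence $\|g\|_{W^{1,1}(I)}\le C$. If $\rho=1$, the same bound is immediate.

We claim that $\|g\|_{L_1(I)}\ge c$. If $\rho$ is below a small constant, then for $x\in[1/4,3/4]$,
$$S^{s,u}(x)=\gamma_r(x+\alpha(x)),\qquad \alpha(x)=\frac{(s-\tau)(1-x)+(u-\tau')x}{\tau'-\tau}.$$
Here $|\gamma_r(x+\alpha)-\gamma_r(x)|\ge d|\alpha|/2$ and $\int_{1/4}^{3/4}|\alpha|\ge c\rho$, which gives the claim. For larger $\rho$ it follows from compactness. Indeed, $S^{s,u}=\gamma_r$ on $I$ forces $S$ to rest just before $s$ and just after $u$, and to follow $\gamma_r$ in between. This means $\rho=0$.

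The functions $g$ therefore lie in a compact subset of $L_1(I)\setminus\{0\}$. Each element of this set has a nonzero integral against some smooth compactly supported test function. A finite subcover gives $L$ with $|Lg|\ge c$.

**Part (b).** Take an integer $J\ge2M^2$ and smooth probability densities $\phi_l$ supported in $((l-1)/J,l/J)$. Append the vectors $\int\phi_lf'=-\int\phi_l'f$ to $Lf$, and set $Q(Lf)=\prod_{l\le J}|\int\phi_lf'|^2$. For a road, $|\int\phi_l\gamma'|\ge d-M/J\ge d/2$. A whole stay occupies an $x$-interval of length at least $d$. That interval contains the support of some $\phi_l$, so one factor vanishes. $\square$

### B.2 Proof of Theorem 2

We need three lemmas. The first says that the difference of two constant-speed roads cannot imitate an infinitesimal affine change of time. Recall that $\gamma'=0$ outside $[0,1]$.

**Lemma 5.** *Let $\gamma,\bar\gamma$ be roads and $\Delta=\gamma-\bar\gamma$. If $\|\Delta\|\le c$ and $b\le c$, then for every real affine function $\alpha$,*
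$$\|\Delta\|\le C\|\Pi(\Delta+\alpha\gamma')\|+Cb^\beta .$$

**Proof.** Put $R=\Delta+\alpha\gamma'$ and $|\alpha|_1=|\alpha(0)|+|\alpha(1)|$. The outer intervals give $|\Delta(0)|+|\Delta(1)|\le C\|R\|$.

On $[0,1]$ let $V=\gamma'+\bar\gamma'$ and $g=\Delta\cdot V$. By compactness, small $\|\Delta\|$ implies closeness in $C^1$, so $\gamma'\cdot V\ge d^2$. We have
$$g'=(|\gamma'|^2-|\bar\gamma'|^2)+\Delta\cdot V'.$$
The first term is constant. Integrating over $[0,1]$ shows that it is $O(\|\Delta\|)$. Thus $\|g'\|_{L_2}\le C\|\Delta\|$, and $|g(x)|\le C\|R\|+C\sqrt x\,\|\Delta\|$.

Now average the absolute value of $\alpha\,\gamma'\cdot V=R\cdot V-g$ over $[0,x_0]$, and argue in the same way near $1$. This gives
$$|\alpha|_1\le2x_0|\alpha|_1+Cx_0^{-1/2}\|R\|+C\sqrt{x_0}\,\|\Delta\|.$$
Also $\|\Delta\|\le\|R\|+C|\alpha|_1$. Taking $x_0$ to be a small constant yields $\|\Delta\|+|\alpha|_1\le C\|R\|$. Finally, $\|R-\Pi R\|\le Cb^\beta+Cb|\alpha|_1$, and the last term is absorbed when $b$ is small. $\square$

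The second lemma shows that the summaries determine the model stably.

**Lemma 6.** *There is $\eta>0$ such that the following holds in each of the settings A, B and C. Let $\theta,\bar\theta\in\Theta$ have networks within $h^2$ of the pilot, and put*
$$\mathsf D=\max_r\|\gamma_r-\bar\gamma_r\|,\qquad \mathsf G=\max_r\|G_r-\bar G_r\|_{\mathcal Z^*}.$$
*Then $\mathsf D+\mathsf G\le C(\|F-\bar F\|+\|T-\bar T\|+b^\beta)$.*

**Proof.** Bars refer to $\bar\theta$, and $\Delta_q=\gamma_q-\bar\gamma_q$. Until the last line, constants do not depend on $\eta$, and $h\le\eta$ is small. Fix $r$.

**Step 1: reduction to single trips.** Let
$$D'=\{y\ge0,\ z\le1,\ z-y\ge d/2\},\qquad D''=\{|y|+|1-z|\le d/8\}.$$
For a road $q$, put $\varrho=|y|+|1-z|$ if $q=r$, and $\varrho=1$ otherwise. Write $\Omega(x)=(1+x/h)^{-\beta-4}$.

Consider a trip $(\tau,\tau+Z)$ on road $q$ and a point $(y,z)\in D'\cup D''$. The window $(s,u)=(\tau+yZ,\tau+zZ)$ lies in $D$. It satisfies $S^{s,u}=\gamma_q^{y,z}$ and $\rho(s,u)\ge c\varrho$. Lemma 1(a) gives
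$$|L\gamma_q^{y,z}-L\tilde\gamma_r|\ge c\varrho-Ch^2 .$$
The same holds for convex combinations of $\gamma_q$ and $\bar\gamma_q$, because $\|\Delta_q^{y,z}\|\le C\mathsf D\le Ch^2$. Derivatives of $L\gamma_q^{y,z}$ can be moved onto $\phi$, so they are bounded. Since $\kappa$ is a Schwartz function, for $j\le2$,
$$|\partial^jK_r(\gamma_q^{y,z})|\le Ch^{-j}\Omega(\varrho),\qquad |K_r(\gamma_q^{y,z})-K_r(\bar\gamma_q^{y,z})|\le C\mathsf Dh^{-1}\Omega(\varrho). \tag{2}$$

The measure $S''$ is carried by the closed trip intervals. By Lemma 1(b), $w_r$ gives no mass to pairs $(s,u)$ from different trips. Within a trip, $S''(ds)=Z^{-1}\gamma_q''(dy)$. So in the coordinates $(y,z)\in D'$, the measure $w_r$ becomes
$$W_q(dy,dz)=(z-y)^2K_r(\gamma_q^{y,z})\,\{\mathbf v_0\cdot\gamma_q''(dy)\}\{\mathbf v_1\cdot\gamma_q''(dz)\},$$
which does not depend on $(\tau,Z)$.

For $\zeta\in\mathcal Z$ let $\zeta_{y,z}(\tau,\tau+Z)=\zeta(\tau+yZ,\tau+zZ)$. This vanishes when $z-y\le d/2$. On $D'$ the substitution has Jacobian $z-y\ge d/2$, so $\zeta_{y,z}\in\mathcal Z$ with norm at most $C\|\zeta\|_{\mathcal Z}$. Putting $g_q(y,z)=G_q((\zeta_0)_{y,z})$, we obtain
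$$T_r\zeta=\sum_q\int G_q(\zeta_{y,z})\,dW_q,\qquad \Phi_r=\sum_q\int g_q\,\Pi(\gamma_q^{y,z}-\tilde\gamma_r)\,dW_q . \tag{3}$$
The function $g_q$ has bounded derivatives, $g_q(0,1)=p_q$, and $|g_q-\bar g_q|\le C\mathsf G$.

**Step 2: two estimates for $W_q$.** The measure $\gamma_q''$ has atoms $\gamma_q'(0)$ at $0$ and $-\gamma_q'(1)$ at $1$, and a bounded density in between. The roads $\gamma_r$ and $\tilde\gamma_r$ are close in $C^1$. By (2) and Lemma 1(b),
$$W_q=a\,1_{\{q=r\}}\,\delta_{(0,1)}+W_q^\circ,\qquad c\le a\le C,\qquad \int(1+\varrho/h)\,d|W_q^\circ|\le Ch. \tag{4}$$

Next let $H(y,z)$ be a Hilbert-valued $C^2$ function that vanishes for $z-y\le d/2$. Suppose that $\|\partial^jH\|\le Bh^{-j}(1+\varrho/h)^2$ on $D'$ for $j\le2$. We claim that
$$\Big\|\int H\,d(W_q-\bar W_q)\Big\|\le CB\,\mathsf D\,h^{-3/2}. \tag{5}$$
Replace the three factors of $W_q$ that involve $\gamma_q$ one at a time. By (2), replacing $K_r$ costs $CB\mathsf D/h$. For the factor $\gamma_q''(dy)$, fix $z$ and let $f(y)=(z-y)^2K_r(\bar\gamma_q^{y,z})H(y,z)$, which vanishes near $y=1$. Counting the atom at zero,
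$$\int f(y)\,\mathbf v_0\cdot\Delta_q''(dy)=\int_0^1f''(y)\,\mathbf v_0\cdot\{\Delta_q(y)-\Delta_q(0)\}\,dy .$$
Here $\|f''(y)\|\le CBh^{-2}(1+y/h)^{-2}$ and $|\Delta_q(0)|\le C\mathsf D$. The Cauchy–Schwarz inequality bounds the integral by $CB\mathsf Dh^{-3/2}$. The remaining measure in $z$ has bounded mass. The factor $\gamma_q''(dz)$ is symmetric, and (5) follows.

**Step 3: timing.** Work at scale $\eta$ and let $\|\zeta\|_{\mathcal Z}\le1$. By (3), (4), and (5) with $B=C$,
$$(T_r-\bar T_r)\zeta=\sum_q\int(G_q-\bar G_q)(\zeta_{y,z})\,d\bar W_q+\sum_q\int G_q(\zeta_{y,z})\,d(W_q-\bar W_q)=\bar a\,(G_r-\bar G_r)\zeta+O(\eta\mathsf G+\eta^{-3/2}\mathsf D).$$
Take the supremum over $\zeta$ and $r$. For small $\eta$ this gives
$$\mathsf G\le C\|T-\bar T\|+C\eta^{-3/2}\mathsf D. \tag{6}$$

**Step 4: the summary $\Phi$.** By (3), $\Phi_r-\bar\Phi_r$ equals
$$\underbrace{\sum_q\int\bar g_q\,\Pi\Delta_q^{y,z}\,d\bar W_q}_{(I)}+\underbrace{\sum_q\int(g_q-\bar g_q)\,\Pi(\gamma_q^{y,z}-\tilde\gamma_r)\,d\bar W_q}_{(II)}+\underbrace{\sum_q\int g_q\,\Pi(\gamma_q^{y,z}-\tilde\gamma_r)\,d(W_q-\bar W_q)}_{(III)} .$$

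*Term (I).* By (4), it equals $\bar a\bar p_r\Pi\Delta_r+O(h\mathsf D)$.

*Term (II).* We have $\|\gamma_q^{y,z}-\tilde\gamma_r\|\le C\varrho+h^2$. By (4), this term is $O(h^2\mathsf G)$.

*Term (III).* The map $(y,z)\mapsto\Pi\gamma_q^{y,z}$ has two bounded derivatives on $D'$, uniformly in $b$. On the inner cells, this holds because $y+x(z-y)$ stays in $[0,1]$. On the outer intervals, derivatives can be moved onto the fixed functions $\psi_\lambda$. Moreover, the outer coefficients are constant near $(0,1)$. The linear Taylor term at $(0,1)$ is therefore $\Pi(\alpha_{y,z}\gamma_q')$, where
$$\alpha_{y,z}(x)=y(1-x)+(z-1)x .$$
For $q=r$, apply (5) to $H=g_r\Pi(\gamma_r^{y,z}-\tilde\gamma_r-\alpha_{y,z}\gamma_r')$. By Taylor's formula we may take $B=Ch^2$. For $q\ne r$, apply (5) to the whole integrand. Again $B=Ch^2$ is allowed, since $\varrho=1$. Thus $(III)=\Pi(\alpha\gamma_r')+O(h^{1/2}\mathsf D)$ for some affine $\alpha$.

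Since $\bar a\bar p_r\ge c$, Lemma 5 now gives
$$\mathsf D\le C\big(\|\Phi-\bar\Phi\|+b^\beta+h^{1/2}\mathsf D+h^2\mathsf G\big). \tag{7}$$

**Step 5: the summary $\Psi$.** The images of $D''$ around the different trips on road $r$ are disjoint, and $\zeta_0=1$ on them. Outside them $\rho\ge c$, so $K_r(S^{s,u})\le Ch^{\beta+4}$. Hence
$$\Psi_r=p_r\int_{D''}\Pi(\gamma_r^{y,z}-\tilde\gamma_r)\,V\,dy\,dz+O(h^\beta),\qquad V=\frac{K_r(\gamma_r^{y,z})}{h^2(z-y)^2}\ge0 .$$
We have $K_r(\gamma_r^{y,z})\ge c$ when $\varrho\le ch$, so $\int V\ge c$. By (2),
$$\bar V\le Ch^{-2}\Omega(\varrho),\qquad |p_rV-\bar p_r\bar V|\le C(\mathsf G+\mathsf D/h)\,h^{-2}\Omega(\varrho).$$
We also have
$$\|\gamma_r^{y,z}-\gamma_r-\alpha_{y,z}\gamma_r'\|\le C\varrho^{3/2},\qquad \|\Delta_r^{y,z}-\Delta_r\|\le C\varrho\|\Delta_r'\|\le C\varrho\,b^{-1}(\mathsf D+b^\beta).$$
In the first bound, the function is $O(\varrho)$ within $C\varrho$ of $0$ and $1$, and $O(\varrho^2)$ elsewhere. For the second, compare $\Delta_r$ on each cell with its Taylor polynomial, and use the equivalence of norms on polynomials of bounded degree.

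Now write
$$\Psi_r-\bar\Psi_r=\bar p_r\int\Pi\Delta_r^{y,z}\,\bar V+\int\Pi(\gamma_r^{y,z}-\tilde\gamma_r)(p_rV-\bar p_r\bar V)+O(h^\beta).$$
By the preceding bounds, this equals
$$\Big(\bar p_r\!\int\bar V\Big)\Pi\Delta_r+\Pi(\alpha\gamma_r')+O\big((h/b)(\mathsf D+b^\beta)+h^{1/2}\mathsf D+h^{3/2}\mathsf G+h^\beta\big)$$
for some affine $\alpha$. In setting C we have $h/b\le2\eta$ and $h\le\eta^2$. Lemma 5 gives
$$\mathsf D\le C\big(\|\Psi-\bar\Psi\|+b^\beta+\eta\mathsf D+\eta^3\mathsf G\big). \tag{8}$$

Substitute (6) into (7) or (8). In both cases the coefficient of $\mathsf D$ on the right is at most $C\eta^{1/2}$. Fix $\eta$ so that it is below $1/2$, and then use (6) once more. $\square$

From now on $\eta$ is a fixed constant. The third lemma bounds the variances.

**Lemma 7.** *Suppose that $\operatorname{dist}(\tilde\Gamma,\Gamma)\le h^2$. The one-day statistics of Section 3.3 are unbiased, and $\mathbb E\|\hat T\|^2\le C$. In setting C, $\mathbb E\|\hat\Psi\|^2\le C$. In settings A and B,*
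$$\mathbb E\|\hat\Phi\|^2\le C(1+h^2m^{-3}b^{-9}).$$

**Proof.** All expectations are conditional on $S$. The four groups are independent marked Poisson processes. For a Hilbert-valued function $f$, the integral $\int f\,dY_k$ has mean $\int fS$ and variance at most $Cm^{-1}\int\|f\|^2$.

Let $\Sigma(t)$ be the second moment matrix of a record at time $t$. It is bounded. The Poisson generating functional (Kingman, 1993) gives
$$\mathbb E\,\mathcal E(\varphi)=e^{\mathrm i\int\varphi\cdot S},\qquad \mathbb E\,\mathcal E(\varphi_1)\overline{\mathcal E(\varphi_2)}=\exp\Big\{\mathrm i\!\int(\varphi_1-\varphi_2)\cdot S+\frac4m\int\varphi_1^\top\Sigma\,\varphi_2\Big\}. \tag{9}$$
Thus $\mathbb E\hat K=K_r(S^{s,u})$ and $\mathbb E\hat U=\Pi(S^{s,u}-\tilde\gamma_r)$. Unbiasedness follows from the independence of the groups and integration by parts. Derivatives commute with expectations here, since $\prod_j(1+A|X_j|)^2$ is integrable for every constant $A$.

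**The factor $\hat K$.** Put $\Lambda(s,u)=(LS^{s,u}-L\tilde\gamma_r)/h$. By (9), $\mathbb E\hat K(s,u)\overline{\hat K(s',u')}$ equals
$$\iint k(\xi)\overline{k(\xi')}\exp\Big\{\mathrm i\xi\cdot\Lambda(s,u)-\mathrm i\xi'\cdot\Lambda(s',u')+\frac4{mh^2}\int\varphi_{\xi,s,u}^\top\Sigma\,\varphi_{\xi',s',u'}\Big\}d\xi\,d\xi'.$$
The function $k$ is supported in the unit ball, and its derivatives are bounded uniformly in $h$. The last term in the exponent has bounded derivatives in all variables, because $mh^2\ge\eta^4$.

Differentiate $j$ times in each window, which costs a factor $h^{-2j}$. Set the two windows equal, and integrate by parts repeatedly in $\xi$. Lemma 1(a) gives $1+|\Lambda|\ge c(1+\rho/h)$. We conclude that
$$\mathbb E|\partial^j\hat K|^2\le Ch^{-2j}\,\Omega(\rho)^2,\qquad j\le4. \tag{10}$$

**The factor $\hat U$.** There are $O(1/b)$ coefficients, so the variance of $\partial^j\hat U$ is at most $Cb^{-2j-1}/m$. For $j=0$, its mean has norm at most $C(\rho+h^2)$. For $j\ge1$, put one derivative on the Lipschitz function $S$ and the others on $\psi_\lambda$. The mean then has norm at most $Cb^{1-j}$.

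**The statistics.** There are at most $M$ trips in a day. Hence the integral of $\Omega(\rho)$ is at most $Ch$ in either window variable, and at most $Ch^2$ in both.

In setting C we have $\mathbb E\|\hat U\|^2\le C$. Minkowski's inequality and (10) give $\mathbb E\|\hat\Psi\|^2\le C$.

Since $\mathcal Z$ embeds in $C^4$, we have $\|\hat T_r\|\le C\sum_{j\le4}\iint_D|\partial^j\hat K|\,d|Y_1|\,d|Y_2|$. By independence and (10) at scale $\eta$, this has a bounded second moment.

In settings A and B, let $H=(u-s)^2\zeta_0\hat K\hat U$. We have $b\le h$ and $b^3\le1/m$, so $h^{2-2j}\le b^{2-2j}\le b^{-2j-1}/m$ for $j\ge1$. Leibniz's rule gives
$$\mathbb E\|H\|^2\le C\Big(1+\frac1{mb}\Big),\qquad \mathbb E\|\partial^jH\|^2\le\frac{C\,\Omega(\rho)}{m\,b^{2j+1}}\quad(1\le j\le4).$$
In $\mathcal J(H)$, split each of $Y_1,Y_2$ into its mean and its centered part. Where a mean appears, move the two derivatives back onto $S$. This produces the measure $S''$, which has bounded mass. The four resulting terms give
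$$\mathbb E\|\hat\Phi_r\|^2\le C\Big(1+\frac1{mb}+\frac h{m^2b^5}+\frac{h^2}{m^3b^9}\Big).$$
The third term is the geometric mean of the second and the fourth. The second is at most $1+m^{-4}b^{-9}\le1+Ch^2m^{-3}b^{-9}$. $\square$

**Proof of Theorem 2.** The losses are bounded, so we may assume that $n$ is large. We may also assume $m\le n^{1/\beta}$. Otherwise, thin the records to this rate, at which the claimed bound is already $O(n^{-1/2})$.

Suppose that the pilot is within $h^2$ of $\Gamma$ and that (1) uses $n'$ fresh days. Then $\theta$ is a candidate in (1). Lemmas 6 and 7, applied to the pair $(\theta,\hat\theta)$, give
$$\mathbb E\big[\mathsf D+\mathsf G+|\mathsf M(\hat\theta)-\mathsf M(\theta)|\big]\le Cb^\beta+\frac{C}{\sqrt{n'}}\begin{cases}1+hm^{-3/2}b^{-9/2}&\text{in settings A and B},\\ 1&\text{in setting C}.\end{cases} \tag{11}$$

**A first pilot.** The class $\Theta$ is compact for convergence of networks and weak convergence of $P_S$. For smooth $\varphi$, the functionals $\mathbb E\exp(\mathrm i\int\varphi\cdot S)$ are continuous on $\Theta$. Together they determine $P_S$. They therefore determine $\Gamma$, since every road is traveled with positive probability.

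By compactness, finitely many of these functionals separate, with a fixed margin, all pairs of models whose networks are at least $\eta^2$ apart. By (9), they have unbiased estimators of bounded variance. A minimum distance fit on a constant number of days thus gives a network within $\eta^2$ of $\Gamma$ with probability at least $7/8$.

**A refined pilot.** Apply setting A on $\lfloor n^{3/4}\rfloor$ further days, with $1/b=\lceil m^{1/3}/c_*\rceil$ for a small constant $c_*$. Since $m\le n^{1/4}$, the bound (11) is at most
$$C\big(c_*^\beta+c_*^{-9/2}n^{-1/8}\big)/m\le\eta^4/(24m).$$
By Markov's inequality, the two stages together give a network within $\eta^4/(3m)$ of $\Gamma$ with probability at least $3/4$.

We amplify this probability by the median device of Nemirovsky and Yudin (1983). Repeat both stages on $\lfloor cn^{1/4}\rfloor$ disjoint batches from the first half of the days. Select an output that lies within $2\eta^4/(3m)$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, the selected network is within $\eta^4/m$ of $\Gamma$ except with probability $e^{-cn^{1/4}}$. The exceptional event contributes $O(n^{-1/2})$ to the risk.

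**The final fit.** Use the second half of the days. If $nm^4\le m^{\beta+9/2}$, use setting C. Then (11) is $O(m^{-\beta/2}+n^{-1/2})$. Otherwise use setting B with $1/b=\lceil\eta^{-2}(nm^4)^{1/(2\beta+9)}\rceil$. Then (11) is
$$O\big(b^\beta+n^{-1/2}+(nm^4b^9)^{-1/2}\big)=O\big(n^{-1/2}+(nm^4)^{-\beta/(2\beta+9)}\big).$$
This proves the bound for the network.

**The activity distribution.** Let $f$ be 1-Lipschitz with $f(0)=0$. Summing over stays and trips gives
$$\int f\,d\mu_\theta=\mathbb Ef(S(1))+\sum_r\int\Big\{\tau f(\gamma_r(0))-\tau'f(\gamma_r(1))+(\tau'-\tau)\int_0^1f(\gamma_r)\Big\}\,dG_r .$$
The functions $\tau\zeta_0$ and $\tau'\zeta_0$ belong to $\mathcal Z$, and $\zeta_0=1$ at every trip. So the sum changes by at most $C(\mathsf D+\mathsf G)$ when $\theta$ is replaced by $\hat\theta$.

For the first term, consider the anchors of both networks as at most $4M$ points of $\mathbb C$. Among any three of them, two belong to the same network and are at least $d$ apart. First divided differences of $f$ are bounded by one. Applying the recursion for divided differences to such a pair, induction bounds all higher ones by $C$. Newton's formula then interpolates $f$ at these points by a polynomial of degree less than $4M$ with bounded coefficients. Hence $\mathbb Ef(S(1))$ changes by at most $C|\mathsf M(\hat\theta)-\mathsf M(\theta)|$. The theorem follows from (11). $\square$

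### B.3 Proof of Theorem 3

The notation in this subsection and the next is independent of B.2. We use the standard testing bounds in Tsybakov (2009, Chapter 2).

For the term $n^{-1/2}$, take a straight road of unit length. Let the single daily trip be $(0.2,0.5)$ or $(0.5,0.8)$, the first with probability $1/2\pm c/\sqrt n$. The means of the two activity distributions differ by order $n^{-1/2}$. The two laws of $(S_1,\dots,S_n)$ have bounded Kullback–Leibler divergence. Le Cam's method gives $\mathcal R\ge cn^{-1/2}$.

**Roads.** Fix an integer $k\ge4+\beta/(2\varepsilon)$ and a nonzero $\psi\in C_c^\infty(0,1)$. Constants may now depend on $k$. Let $\omega$ be a multiple of three and $a=c_0\omega^{-\beta}$. For a sign vector $\sigma$, put
$$q_\sigma(x)=a\sum_{\omega/3\le l<2\omega/3}\sigma_l\,\psi^{(k)}(\omega x-l),\qquad p(x)=\int_0^x\sqrt{1-q_\sigma'^2}.$$
The function $p$ does not depend on $\sigma$. For small $c_0$, the curve $\gamma_\sigma=(p,q_\sigma)$ is an admissible road of unit speed.

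The function $(x_1,x_2)\mapsto|x_2-q_\sigma(p^{-1}(x_1))|$ is 2-Lipschitz and vanishes on $\gamma_\sigma$. So if each day has one trip, of duration at least $1/3$, then
$$W_1(\mu_\sigma,\mu_{\sigma'})\ge\frac16\int_0^1|q_\sigma-q_{\sigma'}|. \tag{12}$$

**Schedule.** Let $1/\omega\le h\le1/100$ and $(\tau_0,\tau_0')\in[0.2,0.3]\times[0.7,0.8]$. The daily trip is $(\tau_0+hy_1,\ \tau_0'-hy_2)$, where $y=(y_1,y_2)$ has a fixed density $g\in C_c^\infty((0,1)^2)$. Let $Z$ be its duration, and let $x_y(t)\in[0,1]$ be the fraction of the trip completed at time $t$.

Let $P_\sigma$ be the law of the data. Let $P_*$ be the law obtained by replacing $q_\sigma$ with zero and keeping $p$.

**Lemma 8.** *Condition on the timestamps $t_1,\dots,t_N$ of one day. Suppose that $N_1$ of them lie in $[\tau_0,\tau_0+h]$ and $N_2$ in $[\tau_0'-h,\tau_0']$. For the records of that day,*
$$\chi^2(P_\sigma,P_*)\le Ce^{Ch^2N}\Big[N^2a^4+Na^2\big\{(h\omega)^{-2k}+h^4N_1N_2\,(h\omega)^{-8}\big\}\Big].$$
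*The constant does not depend on $c_0$, $h$ or $\omega$.*

**Proof.**

**Step 1: linearization.** Define vectors in $\mathbb R^N$ by
$$\mathbf u_y=\big(p(x_y(t_j))-\mathbb E_yp(x_y(t_j))\big)_j,\qquad \mathbf x_y=\big(x_y(t_j)-\mathbb E_yx_y(t_j)\big)_j,\qquad \mathbf q_y=\big(q_\sigma(x_y(t_j))\big)_j .$$
Their squared lengths are at most $Ch^2N$. Since $|p'-1|\le Ca^2\omega^2\le Ca$, we also have $|\mathbf u_y-\mathbf x_y|^2\le CNa^2$.

Center the data at their mean under $P_*$, and take densities with respect to the standard Gaussian law. A shift by $\mathbf v$ has density $\mathcal L(\mathbf v)=\exp(\mathbf v\cdot X-|\mathbf v|^2/2)$. In $L_2$ of the Gaussian law, $\langle\mathcal L(\mathbf v),\mathcal L(\mathbf v')\rangle=e^{\mathbf v\cdot\mathbf v'}$. By Jensen's inequality, the density of $P_*$ is at least $e^{-Ch^2N}$. With $y'$ an independent copy of $y$, we obtain
$$\chi^2\le e^{Ch^2N}\,\mathbb E_{y,y'}\,e^{\mathbf u_y\cdot\mathbf u_{y'}}\big(e^{\mathbf q_y\cdot\mathbf q_{y'}}-1\big).$$
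Replacing the last bracket by $\mathbf q_y\cdot\mathbf q_{y'}$ costs at most $Ce^{Ch^2N}N^2a^4$. The expectation that remains is $\sum_j\|\mathbb E_y\mathcal L(\mathbf u_y)\,q_\sigma(x_y(t_j))\|_{L_2}^2$.

Differentiating along the segment from $\mathbf x_y$ to $\mathbf u_y$ gives $\|\mathcal L(\mathbf u_y)-\mathcal L(\mathbf x_y)\|_{L_2}^2\le Ce^{Ch^2N}Na^2$. Therefore
$$\chi^2\le Ce^{Ch^2N}\Big[N^2a^4+\sum_j(\Lambda_j\otimes\Lambda_j)\big(e^{\mathbf x_y\cdot\mathbf x_{y'}}\big)\Big],\qquad \Lambda_j(f)=\int g(y)f(y)\,q_\sigma(x_y(t_j))\,dy . \tag{13}$$

**Step 2: oscillation.** Let $\mathcal C=C^k[0,1]$. Let $\mathcal B$ be the space of Lipschitz functions on $[0,1]$ with finite norm $\|f\|_\infty+\|f'\|_\infty+\operatorname{TV}(f')$.

If $\Lambda_j\ne0$, then $x=x_y(t_j)\in[1/4,3/4]$ for all $y$. In that case
$$\partial_{y_1}x=-h(1-x)/Z,\qquad \partial_{y_2}x=hx/Z,$$
and the functions $h/\partial_{y_i}x$ have bounded derivatives. For $l\le k$, the function $q_\sigma$ has an $l$-fold primitive bounded by $Ca\omega^{-l}$. So each integration by parts gains a factor $(h\omega)^{-1}$. Integrate by parts $k$ times in one variable, or twice in each. For $f=f_1(y_1)f_2(y_2)$, this gives
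$$|\Lambda_jf|\le Ca\min\Big\{\frac{\|f_1\|_{\mathcal B}\|f_2\|_{\mathcal C}}{(h\omega)^k},\ \frac{\|f_1\|_{\mathcal C}\|f_2\|_{\mathcal B}}{(h\omega)^k},\ \frac{\|f_1\|_{\mathcal B}\|f_2\|_{\mathcal B}}{(h\omega)^4}\Big\}. \tag{14}$$

**Step 3: separating the two velocity jumps.** Let $\mathcal X,\mathcal Y\in\{\mathcal B,\mathcal C\}$. For a function $A(y,y')$, define
$$\|A\|_{\mathcal{XY}}=\inf\sum\|f_1\|_{\mathcal X}\|f_2\|_{\mathcal Y}\|f_3\|_{\mathcal X}\|f_4\|_{\mathcal Y},$$
where the infimum is over countable expansions $A=\sum f_1(y_1)f_2(y_2)f_3(y_1')f_4(y_2')$. These norms are submultiplicative up to a constant. In particular, $\|e^A-1\|\le C\|A\|e^{C\|A\|}$. Also $\mathcal C$ embeds in $\mathcal B$.

For $0\le v\le1$, we have
$$x_y(\tau_0+hv)=h(v-y_1)_+/Z,\qquad x_y(\tau_0'-hv)=1-h(v-y_2)_+/Z .$$
Between these two time ranges, $x_y(t)=x_0(t)+h\{x_0(t)(y_1+y_2)-y_1\}/Z$. At all other times, $x_y(t)$ does not depend on $y$. Expand $1/Z$ as a geometric series in $h(y_1+y_2)$ and group the timestamps by range. We find $\mathbf x_y\cdot\mathbf x_{y'}=A_0+A_1+A_2$, with
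$$\|A_0\|_{\mathcal{CC}}\le Ch^2N,\qquad \|A_1\|_{\mathcal{BC}}\le Ch^2N_1,\qquad \|A_2\|_{\mathcal{CB}}\le Ch^2N_2 .$$
Now use the identity
$$e^{A_0+A_1+A_2}=e^{A_0+A_1}+e^{A_0}(e^{A_2}-1)+e^{A_0}(e^{A_1}-1)(e^{A_2}-1).$$
The first two terms have norm at most $Ce^{Ch^2N}$, in $\mathcal{BC}$ and $\mathcal{CB}$ respectively. The third has $\mathcal{BB}$ norm at most $Ce^{Ch^2N}h^4N_1N_2$. Applying (14) in both $y$ and $y'$ and substituting into (13) proves the lemma. $\square$

**Proof of Theorem 3.** Take $h=c_1/\sqrt m$, with $c_1$ so small that the exponential factor in Lemma 8 is at most $e^{N/(2m)}$. The budget condition gives $\mathbb EN^je^{N/(2m)}\le Cm^j$ for $j\le3$.

The average of $N_1N_2$ over $(\tau_0,\tau_0')$ is at most $100h^2N^2$. The days are independent given the timestamps, and the Kullback–Leibler divergence is at most $\chi^2$. So for some choice of $(\tau_0,\tau_0')$, the full sample satisfies, for every $\sigma$,
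$$\mathrm{KL}(P_\sigma,P_*)\le Cn\big[m^2a^4+ma^2(h\omega)^{-2k}+a^2(h\omega)^{-8}\big].$$

Let $\omega$ be the least multiple of three above
$$C_1\max\{m^{1/2+\varepsilon/\beta},\ (nm^4)^{1/(2\beta+9)}\},$$
where $C_1\ge1/c_1$ is a large constant. The choice of $k$ gives $m(h\omega)^{-2k}\le(h\omega)^{-8}$. Since $nm^4\le\omega^{2\beta+9}$ and $\beta\ge4$,
$$\mathrm{KL}(P_\sigma,P_*)\le C\big(nm^2a^4+nm^4a^2\omega^{-8}\big)\le C\big(c_0^4\,\omega^{9-2\beta}+c_0^2\,\omega\big)\le Cc_0^2\,\omega .$$

The Varshamov–Gilbert lemma provides $e^{c\omega}$ sign vectors, any two of which differ in at least one eighth of their coordinates. By (12), their activity distributions are at least $ca$ apart. For small $c_0$, Fano's inequality gives $\mathcal R\ge c_\varepsilon\omega^{-\beta}$, which is the second term of the theorem. $\square$

### B.4 Proof of Proposition 4

**Part (a).** Use the roads $\gamma_\sigma$ with $k=4$ and $\omega=6m$, and the fixed trip $(1/3,2/3)$. Of the $2m$ bumps, at least $m$ are never visited at a timestamp. Reversing their signs leaves the law of the data unchanged. By (12), it moves $\mu$ by at least $cm^{-\beta}$.

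**Part (b).** Fix an integer $k\ge\beta/\varepsilon$. Put
$$q(x)=c_0\omega^{-\beta}\psi(3x-1)\sin\omega x,\qquad p(x)=\int_0^x\sqrt{1-q'^2},\qquad \gamma_\pm=(p,\pm q).$$
These are admissible roads for small $c_0$.

We can write $p'(x)-1=A(x,\omega x)$. Here $A(x,\varphi)$ is $\pi$-periodic in $\varphi$, is supported in $1/3<x<2/3$, and has derivatives bounded uniformly in $\omega$. Let $\bar A(x)$ be its mean in $\varphi$. Let $A_l$ be the $l$-fold mean-zero periodic primitive of $A-\bar A$ in $\varphi$. Integration by parts gives
$$p(x)=x+\int_0^x\bar A+\sum_{l=1}^k(-1)^{l-1}\omega^{-l}\,(\partial_x^{l-1}A_l)(x,\omega x)+O(\omega^{-k}).$$
Hence $\gamma_\pm(x)=\Xi(x,\omega x+\varphi_\pm)+O(\omega^{-k})$, with $\varphi_+=0$ and $\varphi_-=\pi$. The function $\Xi$ has bounded derivatives and is $2\pi$-periodic in its second argument. It depends on that argument only when $1/3<x<2/3$.

Take one trip of duration $1/3$, whose departure time $\tau$ has a smooth density supported in $(0.2,0.3)$. Since $\iota$ is monotone and equals the identity on $[1/4,3/4]$,
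$$S(t)=\Xi\big(\iota(3t-3\tau),\ 3\omega t+\varphi_\pm-3\omega\tau\big)+O(\omega^{-k}).$$
Condition on the $N$ timestamps of one day. Dropping the remainder changes the law of its records by at most $C\sqrt N\omega^{-k}$ in total variation. Their density then has the form $\int f(\tau,\varphi_\pm-3\omega\tau)\,d\tau$. The $L_1$-valued function $f$ is compactly supported in its first argument and periodic in its second. Its derivatives of order $j$ have norm at most $C_j(1+N)^j$.

Expand $f$ in a Fourier series in its second argument. The constant mode does not depend on $\varphi_\pm$. After $k$ integrations by parts in $\tau$, the other modes sum to $O((1+N)^{k+2}\omega^{-k})$. So the two laws of the full sample differ by at most $Cnm^{k+2}\omega^{-k}$ in total variation.

This is at most $1/2$ when $\omega$ is a large constant multiple of $(nm^{k+2})^{1/k}$. As in (12), the two activity distributions are at least $c\omega^{-\beta}$ apart. Le Cam's method bounds the risk below by $c\,(nm^{k+2})^{-\beta/k}$, and $\beta/k\le\varepsilon$. $\square$
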